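# Closed-Loop Expected Free Energy Planning in Almost Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

De Vries et al. (2025) expressed Expected Free Energy (EFE) planning as the minimization of a variational free energy with epistemic priors, in order to make active inference scalable. Those priors depend on the posterior, and it has remained open whether the reformulation makes planning any easier. We prove that it does for closed-loop planning, where actions may depend on the whole history of observations. For every finite partially observable model, one backward sweep of randomized messages finds the global minimum of the closed-loop free energy to within $\varepsilon$. For fixed weights in the objective, the sweep takes time $N^{O(\log\log N)}$, where $N$ is the model size times the horizon divided by $\varepsilon$. No observability, mixing, discounting or bound on the preferences is assumed. The complexity term of the objective is responsible: when it is replaced by a hard constraint, the problem is NP-hard. The same algorithm solves entropy-regularized risk-seeking control in arbitrary partially observable Markov decision processes.

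**Keywords:** Active Inference, Bounded Rationality, Computational Complexity, Expected Free Energy, Message Passing, Partial Observability, Planning as Inference

## 1 Introduction

Information is useful to an agent only if its later actions can respond to what it has seen. Planning under uncertainty is therefore a problem about policies that map histories to actions. The number of histories is exponential in the horizon. Replacing histories by beliefs trades this for a grid that is exponential in the number of states. Active inference inherits both difficulties, and Sophisticated Inference (Friston et al., 2021) meets them with tree search.

De Vries et al. (2025) proposed another route. They showed that the EFE plus a complexity term is the variational free energy of a model with added epistemic priors, and suggested that message passing could then replace search. The identity alone does not deliver this. The priors are functions of the unknown posterior, and a closed-loop posterior is an exponentially large object. Nuijten and de Vries (2026) argue that the framework can represent closed-loop behavior, and explicitly leave aside whether it brings a computational advantage.

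We show that it brings an exponential one over search. The closed-loop free energy of every finite model can be minimized globally in time $N^{O(\log\log N)}$, which we call almost polynomial. The algorithm compresses the value function, over the whole belief simplex, into messages of almost polynomial size. We also show that the complexity term is what makes this possible.

Section 2 defines the objective and Section 3 discusses earlier work. Section 4 states the results, and Section 5 explains the algorithm and its limits. All proofs are in the appendices.

## 2 The Closed-Loop Free Energy

Consider the predictive model

$$
p(y,x,\theta,u)=p(x_0)p(\theta)\prod_{t=1}^T p(u_t)\,p(x_t|x_{t-1},u_t,\theta)\,p(y_t|x_t,\theta), \tag{1}
$$

with observations $y$, states $x$, parameters $\theta$ and actions $u$. All variables take finitely many values. The tables may depend on $t$ and may contain zeros. The hidden variable $s_t=(x_t,\theta)$ takes $n$ values, and the pair $(u_t,y_t)$ takes $m$ values. The history is $h_t=(u_1,y_1,\dots,u_t,y_t)$.

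Let $q(y,s,u)$ be any distribution over trajectories. No factorization is imposed. Its marginal $q(u,y)$ is the product of the two causally conditioned distributions (Kramer, 1998)

$$
q(u\|y)=\prod_t q(u_t|h_{t-1}),\qquad q(y\|u)=\prod_t q(y_t|h_{t-1},u_t).
$$

The first is the policy. It uses only what the agent has seen, so it can be executed. Given preferences $\hat p(y_t)$, the EFE and the complexity are

$$
G[q]=\sum_{t=1}^T E_q\Big[\underbrace{\log\frac{q(y_t|h_{t-1},u_t)}{\hat p(y_t)}}_{\text{risk}}+\underbrace{H[p(y_t|s_t)]}_{\text{ambiguity}}\Big],
\qquad
C[q]=E_q\Big[\log\frac{q(y,s,u)}{q(u\|y)\,p(y,s|u)}\Big]. \tag{2}
$$

Here $H$ is the entropy, and logarithms are natural. The complexity is the Kullback–Leibler (KL) divergence between $q$ and the result of running the policy of $q$ in the model. When $C[q]=0$, the $t$-th term of $G$ has the familiar form

$$
\underbrace{E_q[-\log\hat p(y_t)]}_{\text{pragmatic cost}}-\underbrace{I(y_t;x_t|h_{t-1},u_t)}_{\text{salience}}-\underbrace{I(y_t;\theta|x_t,h_{t-1},u_t)}_{\text{novelty}} .
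$$

For a precision $\gamma\ge0$ and a complexity weight $\beta\ge1$, the **closed-loop free energy** is

$$
F[q]=E_q\Big[\log\frac{q(u\|y)}{p(u)}\Big]+\gamma\,G[q]+\beta\,C[q]. \tag{3}
$$

Two choices of weights connect (3) to the literature.

- **Unit weights.** For $\beta=\gamma=1$ we have $F=G+\mathrm{KL}(q,p)$. This is the decomposition of de Vries et al. (2025), written in closed loop with preferences over observations. The epistemic priors are $\exp H[q(y_t|h_{t-1},u_t)]$ and $\exp(-H[p(y_t|s_t)])$. Corollary 2 treats their functional with preferences over states.
- **Infinite complexity weight.** Setting $\beta=\infty$ imposes $C[q]=0$. This gives an entropy-regularized form of the objective of Sophisticated Inference.

Our results hold for the more general functional

$$
F[q]=E_q\Big[\log\frac{q(u\|y)}{p(u)}+\gamma\log q(y\|u)+\sum_t c_t(s_{t-1},u_t,s_t,y_t)\Big]+\beta\,C[q], \tag{4}
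$$

with arbitrary costs $c_t\in(-\infty,\infty]$. Equation (3) is the case $c_t=\gamma\big(H[p(y_t|s_t)]-\log\hat p(y_t)\big)$. We assume that $F$ is finite for some $q$.

## 3 Related Work

Several algorithms have been built on epistemic priors. Nuijten et al. (2025) alternate between inference and recomputing the priors, and note that convergence is not guaranteed. Nuijten and Lukashchuk (2025) and Nuijten et al. (2026) rewrite the priors as entropy corrections, following Lázaro-Gredilla et al. (2024), and derive message passing schemes. The 2026 paper lists convergence as an open problem. Milosevic et al. (2026) treat active inference as a convex Markov decision process. In these works, and in the posterior family used by Nuijten and de Vries (2026), planned actions are either open-loop or conditioned on latent variables. We optimize over all policies of the observed history.

For partially observable Markov decision processes (POMDPs) with expected reward, planning is PSPACE-hard (Papadimitriou and Tsitsiklis, 1987). Golowich et al. (2022) obtain time $N^{O(\log N)}$ when the sensor is sufficiently informative, and Dobson et al. (2026) weaken their condition to decodability. Our objective differs from theirs, so neither result contains the other. Here the tractability comes from the objective, and the model is arbitrary.

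The exact recursion for (4), Proposition 1 below, combines known ideas. These are the unnormalized beliefs of risk-sensitive control (see Bäuerle and Rieder, 2017) and soft Bellman equations with several temperatures (Ortega and Braun, 2013; Ito and Kashima, 2024). Our contribution is to solve this recursion efficiently.

The closest algorithmic precedent is the approximation scheme of Arenas et al. (2021) for counting the words accepted by a nondeterministic automaton. From it we take the idea of keeping samples for each single state and reusing them for sets of states, with an estimator in the style of Karp et al. (1989). Their quantity is a single sum. Ours alternates $T$ times between two different norms, so it is not an average over sampled paths.

The other tools also have known origins. Our first policy update is of the type introduced by Arimoto (1972) and Blahut (1972). Our second is a form of soft policy iteration, whose local quadratic convergence in discounted problems was shown by Cen et al. (2022). Nested rollouts appear in Cazenave (2009), and the median of means under a low moment bound appears in Bubeck et al. (2013). The new step is to make the whole nested computation independent of the belief at which it will be used, with depth only $O(\log\log N)$.

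## 4 Planning in Almost Polynomial Time

Put

$$
\kappa=\beta+\gamma,\qquad \rho=\beta/\kappa,\qquad \alpha=1-1/\kappa ,
$$

and define nonnegative $n\times n$ matrices

$$
A_t(u,y)_{s,s'}=p(s'|s,u)\,p(y|s')\,\big(p(u)\,e^{-c_t(s,u,s',y)}\big)^{1/\beta}.
$$

The forward message after history $h_t$ is the row vector $b_{h_t}=b_0A_1(u_1,y_1)\cdots A_t(u_t,y_t)$, where $b_0=p(s_0)$. The exact backward messages are the following functions of $b\in\mathbb R_{\ge0}^n$:

$$
V_T(b)=\Big(\sum_i b_i\Big)^{\rho},\qquad
V_{t-1}(b)=\bigg(\sum_u\Big(\sum_y V_t\big(bA_t(u,y)\big)\Big)^{\kappa}\bigg)^{1/\kappa}. \tag{5}
$$

**Proposition 1.** *The minimum of (4) is $-\kappa\log V_0(b_0)$. The unique minimizer is given, for histories $h$ of length $t-1$, by*

$$
\begin{aligned}
q^*(u|h)&\propto\Big(\sum_y V_t\big(b_hA_t(u,y)\big)\Big)^{\kappa},\qquad
q^*(y|h,u)\propto V_t\big(b_hA_t(u,y)\big),\\
q^*(s|h_T)&\propto b_0(s_0)\prod_t A_t(u_t,y_t)_{s_{t-1},s_t}.
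\end{aligned} \tag{6}
$$

Direct evaluation of (5) visits $m^T$ histories. The main result replaces $V_t$ by a short program. We count arithmetic operations, powers, logarithms, comparisons and draws from explicit finite distributions at unit cost.

**Theorem 1 (Closed-Loop Planning Theorem).** *Let $0<\varepsilon\le1$, $N=\max(16,\,nmT/\varepsilon)$ and $\delta=\varepsilon/(16\kappa^3T)$. For every model (1) and all costs $c_t$, a randomized algorithm constructs messages $M_T,M_{T-1},\dots,M_0$ such that, with probability at least $1-2^{-N}$:*

1. *for all $t$ and all $b\in\mathbb R^n_{\ge0}$ simultaneously,*
$$e^{-\delta}V_t(b)\le M_t(b)\le e^{\delta}V_t(b);$$
2. *the posterior $\hat q$ obtained from (6) with $M_t$ in place of $V_t$ satisfies*
$$F[\hat q]\le\min_qF[q]+\varepsilon .$$

*Constructing the messages, evaluating them, executing the policy of $\hat q$ and sampling from $\hat q$ each take time*

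$$
(\kappa N)^{O(\kappa^3\log(\kappa\log N))}.
$$

*For fixed $\beta$ and $\gamma$ this is $N^{O(\log\log N)}$.*

*Proof.* Proposition 1 and Theorem 1 are proved in Appendix A. ∎

The first consequence concerns the performance of the executed policy in the unmodified model. Its criterion is the partially observed, risk-seeking case of the regularized control problem studied by Ito and Kashima (2024).

**Corollary 1 (Risk-seeking POMDPs).** *Fix $\beta>1$. For every finite POMDP, in time $N^{O(\log\log N)}$ and with probability at least $1-2^{-N}$, one can find a policy that minimizes*

$$
-\beta\log E_{\pi}\exp\bigg(-\frac1\beta\sum_t\Big(c_t+\log\frac{\pi(u_t|h_{t-1})}{p(u_t)}\Big)\bigg)
$$

*to within $\varepsilon$ over all history-dependent policies $\pi$.*

The second concerns the functional in Theorem 1 of de Vries et al. (2025). Substituting their three epistemic priors gives

$$
F_0[q]=\mathrm{KL}(q,p)-E_q[\log\hat p(x)]-H_q(x|u)+H_q(y|x)-I_q(y;\theta|x). \tag{7}
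$$

Its state-feedback version replaces $H_q(x|u)$ by the causal entropy $\sum_tH_q(x_t|x_{<t},u_{\le t})$. The parameters $\theta$ remain hidden.

**Corollary 2 (The original functional).** *Let $x_0$ be known and $\hat p(x)=\prod_t\hat p(x_t)$. Theorem 1, with $\beta=\gamma=1$, minimizes the state-feedback version of (7) to within $\varepsilon$ in almost polynomial time. A global minimizer of (7) itself can be sampled exactly in expected polynomial time.*

Finally, the complexity term cannot be turned into a constraint, and the exponent must grow with its weight.

**Theorem 2.** *Consider (3) with $\gamma=1$.*

1. *It is NP-hard to approximate $\min\{F[q]:C[q]=0\}$ to within $1$.*
2. *Assume the randomized Gap Exponential Time Hypothesis. There is $c>0$ such that, for every sufficiently large fixed $\beta$, no randomized algorithm approximates $\min F$ to within $1$ in time $O(N^{c\beta})$.*

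*Proof.* The corollaries are proved in Appendix B. Appendix C states the hypothesis and proves Theorem 2. ∎

## 5 Discussion

### 5.1 How the Messages Are Built

The recursion (5) would be a plain sum over paths if the model contained the extra factors $q^*(u_t|h_{t-1})^\alpha$. Like the epistemic priors, these factors depend on the answer. We freeze them at a current policy $\pi$, estimate the resulting sum, and update $\pi$.

> **Algorithm 1.** Set $M_T=V_T$. For $t=T-1,\dots,0$:
>
> 1. For each hidden state $i$, use $M_{t+1},\dots,M_T$ to simulate the optimal posterior of an agent that knows $s_t=i$.
> 2. Draw $O(\log\log N)$ nested levels of rollouts from these $n$ agents, and store them.
> 3. Let $M_t(b)$ be the result of running one policy update per level, for belief $b$, on the stored rollouts.

Three facts make this work.

- **The first policy is already close.** Combining the $n$ informed agents gives a policy within $\kappa\log n$ nats of the optimum over the entire remaining horizon. From there, $O(\log\log N)$ updates suffice.
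- **One sample serves every belief.** Rollouts of the informed agents evaluate any policy at any belief, with importance weights that have a bounded moment of order $\kappa/(\kappa-1)$. They can therefore be drawn in advance. Once built, $M_t$ never calls another message, so its size does not grow during the sweep.
- **Errors do not accumulate.** Later messages supply only the proposals and the first policy. The leaves are evaluated from the model itself, so $M_t$ is as accurate as the messages used to build it.

### 5.2 On the Complexity Term

De Vries et al. (2025) associate the complexity term with bounded resources. Theorems 1 and 2 give this reading a precise form. With finite $\beta$, the optimal free energy at a belief $b$ is within $\kappa\log n$ of $\min_i\{-\beta\log b_i-\kappa\log V_t(e_i)\}$, where $e_i$ is the belief that is certain of state $i$. This follows from (10) below. The bound does not depend on the horizon or on the strength of the preferences. Under the constraint $C=0$, the effect of uncertainty can grow with both.

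The same weights set the value of information. Suppose that an agent must name a uniformly distributed hidden state, with a uniform action prior and infinite cost for an error. By (5), a perfect cue before the choice lowers the minimal free energy by $(\kappa-1)\log n$. At $\kappa=1$ the cue is worthless and (5) is linear. Thus the nonlinearity that Theorem 1 handles is the source of information seeking.

### 5.3 Limitations

We do not obtain polynomial time, and we do not know whether the factor $\log\log N$ can be removed. The constants in the exponent are large, so the algorithm is not practical as stated. The size $n$ counts joint values of $(x,\theta)$, and compactly factored models are not covered.

At finite $\beta$, the minimizer is optimistic: it shifts probability toward favorable outcomes and pays for this through $C$. This is a property of the variational objective, including the original one. Theorem 2 shows that removing the optimism entirely makes the problem NP-hard.

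In (2), ambiguity is computed from the likelihood of the model, as in Sophisticated Inference. Ambiguity computed from $q$ is covered only in the setting of Corollary 2. We make no claim about the convergence of the earlier schemes in Section 3.

## 6 Conclusions

The variational formulation of EFE planning changes the computational complexity of the problem. For every finite model and fixed weights, a backward sweep of messages finds a history-dependent policy posterior that is globally optimal to within $\varepsilon$, in almost polynomial time. With the complexity term replaced by a constraint, the same task is NP-hard. Smaller messages and factored state spaces are the natural next questions.

## References

- Arenas, M., Croquevielle, L. A., Jayaram, R., and Riveros, C. (2021). #NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes. *Journal of the ACM* 68(6).
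- Arimoto, S. (1972). An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Information Theory* 18(1).
- Bäuerle, N., and Rieder, U. (2017). Partially observable risk-sensitive Markov decision processes. *Mathematics of Operations Research* 42(4).
- Blahut, R. (1972). Computation of channel capacity and rate-distortion functions. *IEEE Trans. Information Theory* 18(4).
- Bubeck, S., Cesa-Bianchi, N., and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Trans. Information Theory* 59(11).
- Cazenave, T. (2009). Nested Monte-Carlo search. *IJCAI*.
- Cen, S., Cheng, C., Chen, Y., Wei, Y., and Chi, Y. (2022). Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research* 70(4).
- de Vries, B., et al. (2025). Expected free energy-based planning as variational inference. arXiv:2504.14898.
- Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.
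- Dobson, O., Jog, V., and Shiu, C. H. M. (2026). Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778.
- Friston, K., Da Costa, L., Hafner, D., Hesp, C., and Parr, T. (2021). Sophisticated inference. *Neural Computation* 33(3).
- Golowich, N., Moitra, A., and Rohatgi, D. (2022). Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.
- Ito, K., and Kashima, K. (2024). Risk-sensitive control as inference with Rényi divergence. arXiv:2411.01827.
- Karp, R., Luby, M., and Madras, N. (1989). Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms* 10(3).
- Kramer, G. (1998). *Directed Information for Channels with Feedback*. PhD thesis, ETH Zürich.
- Lázaro-Gredilla, M., Ku, L. Y., Murphy, K. P., and George, D. (2024). What type of inference is planning? *NeurIPS*.
- Manurangsi, P., and Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.
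- Milosevic, N., Hinrichs, N., and Scherf, N. (2026). Active inference as a convex Markov decision process. arXiv:2607.20152.
- Nuijten, W., and de Vries, B. (2026). Sophisticated policies from epistemic priors. arXiv:2607.19518.
- Nuijten, W., and Lukashchuk, M. (2025). Active inference is a subtype of variational inference. arXiv:2511.18955.
- Nuijten, W., Lukashchuk, M., van de Laar, T., and de Vries, B. (2025). A message passing realization of expected free energy minimization. arXiv:2508.02197.
- Nuijten, W., Lukashchuk, M., van de Laar, T., and de Vries, B. (2026). What type of inference is active inference? arXiv:2606.04935.
- Ortega, P. A., and Braun, D. A. (2013). Thermodynamics as a theory of decision-making with information-processing costs. *Proc. Royal Society A* 469.
- Papadimitriou, C., and Tsitsiklis, J. (1987). The complexity of Markov decision processes. *Mathematics of Operations Research* 12(3).

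## Appendix A. Proof of the Main Theorem

### A.1 Proof of Proposition 1

Write $z=h_T$, $g(z,s)=b_0(s_0)\prod_tA_t(u_t,y_t)_{s_{t-1},s_t}$ and $g(z)=\sum_sg(z,s)$. The functional (4) is infinite unless $q$ is supported where $g(z,s)>0$. For such $q$, the factorization $q=q(u\|y)\,q(y\|u)\,q(s|z)$ gives

$$
F[q]=E_q\big[\log q(u\|y)+\kappa\log q(y\|u)+\beta\log q(s|z)-\beta\log g(z,s)\big].
$$

By (5) and (6),

$$
V_t(b_{h_t})/V_{t-1}(b_{h_{t-1}})=q^*(u_t|h_{t-1})^{1/\kappa}\,q^*(y_t|h_{t-1},u_t).
$$

Multiply over $t$ and use $V_T(b_z)^\kappa=g(z)^\beta$. This yields

$$
\beta\log g(z)=\kappa\log V_0(b_0)+\log q^*(u\|y)+\kappa\log q^*(y\|u).
$$

Since $g(z,s)=g(z)\,q^*(s|z)$, we obtain

$$
F[q]=-\kappa\log V_0(b_0)+E_q\Big[\log\frac{q(u\|y)}{q^*(u\|y)}+\kappa\log\frac{q(y\|u)}{q^*(y\|u)}+\beta\log\frac{q(s|z)}{q^*(s|z)}\Big]. \tag{8}
$$

The expectation is a positively weighted sum of conditional KL divergences. It is nonnegative and vanishes only at $q=q^*$. ∎

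### A.2 Notation

If $\kappa=1$, then (5) is linear and is solved exactly by matrix products. Assume from now on that $\kappa>1$. We write $X=e^{\pm\eta}Y$ for $e^{-\eta}Y\le X\le e^{\eta}Y$.

Fix a starting time $t$ and a vector $b\ge0$. A *node* is a sequence $h=(u_{t+1},y_{t+1},\dots,u_k,y_k)$ with $t\le k\le T$. The root is the empty sequence, and the leaves have $k=T$. Let $A_h$ be the product of the matrices along $h$, and put

$$
V(h)=V_k(bA_h),\qquad V^i(h)=V_k(e_iA_h),\qquad U(h)=\sum_{i=1}^n b_i^\rho\,V^i(h).
$$

For these functions, and for $Z^\pi$ below, a second argument denotes a sum over the next observation. For example, $V(h,u)=\sum_yV(huy)$.

A node $h$ or a pair $(h,u)$ is *live* if $V$ is positive there. A *policy* $\pi$ assigns to each live non-leaf node a distribution whose support is the set of live actions. For a continuation $z$ from $h$ to a live leaf, $\pi(z|h)$ denotes the product of the action probabilities along $z$.

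The optimal kernels are

$$
\pi^*(u|h)=\big(V(h,u)/V(h)\big)^\kappa,\qquad q^*(y|h,u)=V(huy)/V(h,u).
$$

Let $q^*(z|h)$ be the probability of $z$ under both kernels together. Their product at one step is $\pi^*(u|h)^\alpha\,V(huy)/V(h)$, so

$$
V(hz)\,\pi^*(z|h)^\alpha=V(h)\,q^*(z|h). \tag{9}
$$

We write $\pi^i$ and $q^i$ for the same objects when $b=e_i$.

By induction in (5) and Minkowski's inequality, each $V_k$ is nondecreasing, subadditive and homogeneous of degree $\rho\le1$. Hence

$$
\max_i b_i^\rho V^i(h)\le V(h)\le U(h)\le nV(h). \tag{10}
$$

For a policy $\pi$, define

$$
Z^\pi(h)=\sum_{z:\ hz\text{ live}}V(hz)\,\pi(z|h)^\alpha,\qquad
K(\pi)=\max_{h\text{ live}}E_{q^*(z|h)}\Big[\log\frac{\pi^*(z|h)}{\pi(z|h)}\Big].
$$

Then $Z^\pi=V$ at the leaves, and $Z^\pi(h)=\sum_u\pi(u|h)^\alpha Z^\pi(h,u)$ at other live nodes. The expectation in $K(\pi)$ is the expected sum, along a $q^*$-path from $h$, of the KL divergences between the action kernels $\pi^*$ and $\pi$.

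### A.3 Improving a Policy

**Lemma 1.** *Let $\pi$ be a policy.*

- **(a)** *$e^{-K(\pi)}V\le Z^\pi\le V$ at every node.*
- **(b)** *The policy $\pi_0(u|h)\propto U(h,u)^\kappa$ has $K(\pi_0)\le\kappa\log n$.*
- **(c)** *The policy $\pi'(u|h)\propto\pi(u|h)^\alpha Z^\pi(h,u)$ has $K(\pi')\le\alpha K(\pi)$.*
- **(d)** *If $\kappa K(\pi)\le1$, the policy $\pi''(u|h)\propto Z^\pi(h,u)^\kappa$ has $K(\pi'')\le\kappa^2K(\pi)^2$.*
- **(e)** *If $U$ or $Z^\pi$ in (b)–(d) is replaced by a function within a factor $e^{\pm\eta}$ of it at all non-root nodes, the bound increases by at most $2\kappa T\eta$.*

*Proof.* All expectations are under $q^*$.

(a) Let $L=\pi(z|h)/\pi^*(z|h)$. By (9), $Z^\pi(h)/V(h)=E[L^\alpha]$. Also $E[L]\le1$, because $q^*L$ is the probability of $z$ under $\pi$ and the observation kernels of $q^*$. Jensen's inequality gives $e^{-\alpha K(\pi)}\le E[L^\alpha]\le1$.

(b) Let $r=U/V\in[1,n]$ on live nodes and pairs. Then $r(h,u)=E[r(huy)\mid h,u]$. Minkowski's inequality and (5), applied to each $V^i$, give $\big(\sum_uU(h,u)^\kappa\big)^{1/\kappa}\le U(h)$. Therefore

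$$
\log\frac{\pi^*(u|h)}{\pi_0(u|h)}\le\kappa\log r(h)-\kappa\log r(h,u)\le\kappa\log r(h)-\kappa E[\log r(huy)\mid h,u].
$$

The expected sum along a path telescopes to at most $\kappa\log n$.

(c) The distribution $q'(z|h)=V(hz)\pi(z|h)^\alpha/Z^\pi(h)$ has action kernels $\pi'$ and observation kernels $Z^\pi(huy)/Z^\pi(h,u)$. By the chain rule for KL divergence, then (9), then (a),

$$
E\Big[\log\frac{\pi^*(z|h)}{\pi'(z|h)}\Big]\le E\Big[\log\frac{q^*(z|h)}{q'(z|h)}\Big]
=\alpha E\Big[\log\frac{\pi^*(z|h)}{\pi(z|h)}\Big]+\log\frac{Z^\pi(h)}{V(h)}\le\alpha K(\pi).
$$

(d) Write $K=K(\pi)$, and let $w=(Z^\pi/V)^\kappa$ on live nodes and pairs. By (a), $w\in[w_0,1]$ with $w_0=e^{-\kappa K}$. Since $\alpha+1/\kappa=1$, Hölder's inequality gives $Z^\pi(h)^\kappa\le\sum_uZ^\pi(h,u)^\kappa$. This and Jensen's inequality show, respectively, that

$$
w(h)\le\bar w:=E[w(h,u)\mid h],\qquad w(h,u)\le E[w(huy)\mid h,u].
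$$

Moreover, $\pi''(u|h)/\pi^*(u|h)=w(h,u)/\bar w$. The function $\varphi(x)=x/w_0-\log x$ is convex and nondecreasing on $[w_0,1]$. Hence

$$
E\Big[\log\frac{\pi^*(u|h)}{\pi''(u|h)}\,\Big|\,h\Big]=E[\varphi(w(h,u))\mid h]-\varphi(\bar w)\le E[\varphi(w(huy))\mid h]-\varphi(w(h)).
$$

The expected sum telescopes to at most $\varphi(1)-\varphi(w_0)=e^{\kappa K}-1-\kappa K\le\kappa^2K^2$.

(e) Each action probability changes by a factor $e^{\pm2\kappa\eta}$, and a path has at most $T$ actions. ∎

### A.4 Evaluating a Policy from Stored Rollouts

Fix a non-leaf node $h$. For each $i$ with $V^i(h)>0$, let $\sigma^i(\cdot|h)$ be a distribution on continuations that has the same support as $q^i(\cdot|h)$ and satisfies $q^i\le e\cdot\sigma^i$. These proposals do not depend on $b$ or $\pi$.

For a live leaf $\ell$, put

$$
\psi_i(\ell)=b_i\,(e_iA_\ell\mathbf 1)\,(bA_\ell\mathbf 1)^{\rho-1},
$$

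where $\mathbf 1$ is the all-ones column. Then $\sum_i\psi_i(\ell)=V(\ell)$. Since $\rho\le1$, we also have $0\le\psi_i(\ell)\le b_i^\rho V^i(\ell)$.

For $z\sim\sigma^i(\cdot|h)$, define

$$
X_i=\psi_i(hz)\,\pi(z|h)^\alpha/\sigma^i(z|h),
$$

with $X_i=0$ if $b_iV^i(h)=0$. Then $\sum_iE[X_i]=Z^\pi(h)$.

Draw $R$ groups of $S$ independent rollouts for each $i$, with $R$ odd. Average $X_i$ within each group and take the median of the $R$ averages. Let $\tilde Z(h)$ be the sum of these medians over $i$.

**Lemma 2.** *Let $0<\xi<1$ and $S\ge\xi^{-\kappa-2}$. If $b$ and $\pi$ are independent of the rollouts, then with probability at least $1-ne^{-R/8}$,*

$$
|\tilde Z(h)-Z^\pi(h)|\le33\,n\,\xi\,V(h).
$$

*Proof.* Fix $i$ with $b_iV^i(h)>0$. Put

$$
Y=\frac{X_i}{e\,b_i^\rho V^i(h)},\qquad \omega=\frac{q^i(z|h)}{\sigma^i(z|h)}\le e,\qquad L=\frac{\pi(z|h)}{\pi^i(z|h)}.
$$

The bound on $\psi_i$ and (9) for $e_i$ give $Y\le\omega L^\alpha/e\le(\omega L)^\alpha$. Therefore, whatever the policy,

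$$
E[Y^{1/\alpha}]\le E_{q^i}[L]\le1 .
$$

In particular $E[Y]\le1$. Truncating at $\Lambda=\xi^{-\kappa}$ gives

$$
E[Y\,1_{Y>\Lambda}]\le\Lambda^{-1/(\kappa-1)}\le\xi,\qquad E[Y^2\,1_{Y\le\Lambda}]\le\Lambda .
$$

The average of $S$ copies of $Y$ thus has expected absolute error at most $2\xi+\sqrt{\Lambda/S}\le3\xi$. By Markov's inequality, its error exceeds $12\xi$ with probability at most $1/4$. By Hoeffding's inequality, the error of the median exceeds $12\xi$ with probability at most $e^{-R/8}$.

If no index $i$ fails, the total error is at most $12e\,\xi\,U(h)$. By (10), this is at most $33n\xi V(h)$. ∎

### A.5 Constructing a Message

Set $M_T=V_T$. Suppose that $M_{t+1},\dots,M_T$ satisfy part 1 of Theorem 1, and condition on them. We construct $M_t$ with the same accuracy $\delta$, using the parameters

$$
\zeta=\frac\delta5,\qquad\eta=\frac{\zeta}{2\kappa T},\qquad\xi=\frac{\eta}{180\,n^{\kappa+1}},\qquad S=\lceil\xi^{-\kappa-2}\rceil,\qquad\bar K=\kappa\log n+1,
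$$

$$
J_1=\lceil\kappa\log(16\kappa^2\bar K)\rceil,\qquad J=J_1+\lceil\log_2\log_2(1/\zeta)\rceil .
$$

**Proposals.** Define $\sigma^i$ by the action and observation kernels in (6), started from $e_i$ at time $t$, with $M$ in place of $V$. Only messages later than $t$ are used. The action kernels are correct up to $e^{\pm2\kappa\delta}$ and the observation kernels up to $e^{\pm2\delta}$. Since $4\kappa T\delta\le1$, these proposals meet the conditions of Section A.4.

For the analysis, draw independent rollouts for every level $j=0,\dots,J$ and every non-leaf node. The algorithm will draw only those that it needs.

**The estimator for a fixed $b$.** Define $\pi_0$ by Lemma 1(b), with $\sum_ib_i^\rho M_k(e_iA_h)$ in place of $U(h)$. By Lemma 1(e), $K(\pi_0)\le\kappa\log n+2\kappa T\delta\le\bar K$.

Let $\tilde Z_j$ estimate $Z^{\pi_j}$ from the rollouts of level $j$, with exact values at the leaves. Obtain $\pi_{j+1}$ from $\tilde Z_j$ by update (c) if $j<J_1$, and by update (d) if $J_1\le j<J$.

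The policy $\pi_j$ depends only on levels below $j$, so Lemma 2 applies conditionally on them. Suppose that $K(\pi_j)\le\bar K$ and that the conclusion of Lemma 2 holds at all nodes of level $j$. Lemma 1(a) then gives

$$
|\tilde Z_j-Z^{\pi_j}|\le33n\xi\,e^{\bar K}Z^{\pi_j}\le\tfrac\eta2\,Z^{\pi_j}.
$$

Thus $\tilde Z_j=e^{\pm\eta}Z^{\pi_j}$, and the next update incurs an additive error of at most $\zeta$ in $K$. Assume that Lemma 2 succeeds at every level and node.

In the first phase, $K(\pi_{j+1})\le\alpha K(\pi_j)+\zeta$. Since $\kappa\zeta\le1/(16\kappa^2)$, the bound $\bar K$ is preserved, and

$$
K(\pi_{J_1})\le e^{-J_1/\kappa}\bar K+\kappa\zeta\le\frac1{8\kappa^2}.
$$

In the second phase, put $a_k=\kappa^2K(\pi_{J_1+k})$. Then $a_0\le1/8$, and $a_{k+1}\le a_k^2+\kappa^2\zeta$ as long as $a_k\le1$. Since $\kappa^2\zeta\le1/4$, induction gives

$$
a_k\le\max\big(2\kappa^2\zeta,\ 2^{-2^k-1}\big).
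$$

This keeps the hypotheses valid at every step and shows that $K(\pi_J)\le2\zeta$. By Lemma 1(a),

$$
\tilde Z_J(\text{root})=e^{\pm3\zeta}\,V_t(b). \tag{11}
$$

There are at most $Tm^T$ non-leaf nodes. So (11) fails with probability at most $(J+1)\,Tm^T\,n\,e^{-R/8}$.

**All $b$ at once.** Apply one step of (5) to $M_{t+1}$ to obtain numbers $\nu_i=e^{\pm\delta}V_t(e_i)$. Given $b$, let $\lambda=\max_ib_i^\rho\nu_i$. If $\lambda=0$, then $V_t(b)=0$ by (10), and we set $M_t(b)=0$.

Otherwise put $\bar b=\lambda^{-1/\rho}b$, and round it to $b'$ as follows. If $\bar b_i^\rho\nu_i<\zeta/(2n)$, set $b'_i=0$. If not, decrease $\bar b_i$ until $\bar b_i^\rho\nu_i$ is an integer power of $e^{-\zeta}$. Then $V_t(b')\ge e^{-\delta}$ by (10). Monotonicity, homogeneity and subadditivity give

$$
V_t(b')\le V_t(\bar b)\le e^\zeta V_t(b')+e^\delta\zeta/2\le e^{2\zeta}V_t(b').
$$

Define $M_t(b)$ as $\lambda$ times the estimator in (11), evaluated at $b'$. If (11) holds for every possible $b'$, then $M_t(b)=e^{\pm5\zeta}V_t(b)=e^{\pm\delta}V_t(b)$ for every $b$.

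The set of possible $b'$ is independent of the new rollouts and has size $\exp(O(n\log(n/\zeta)))$. By a union bound, some $R=(\kappa N)^{O(1)}$ makes the failure probability of this stage at most $2^{-N}/T$. Induction over $t$ proves part 1 of Theorem 1.

### A.6 Running Time and Free Energy

Let $W=nRST$. The dependencies of the estimator are as follows.

- The value $\tilde Z_j(h)$ needs $\pi_j$ at the at most $W$ nodes on its rollouts.
- For $j\ge1$, the kernel $\pi_j(\cdot|h)$ needs $\pi_{j-1}(\cdot|h)$ and the values of $\tilde Z_{j-1}$ at the $m$ children of $h$.
- The kernel $\pi_0(\cdot|h)$ needs the $nm$ numbers $M_{k}(e_iA_{huy})$.

Unfolding these dependencies from $\tilde Z_J(\text{root})$ gives a graph with at most $D=(4mW)^{J+1}$ vertices. This graph does not depend on $b$. Terms with $b_i=0$ are simply skipped during evaluation.

We build the graph once. We store its rollouts, their probabilities under $\sigma^i$, the leaf vectors $A_\ell\mathbf 1$, the numbers $M_k(e_iA_{huy})$ and the numbers $\nu_i$. An evaluation of $M_t$ then takes $D\cdot\mathrm{poly}(mW)$ operations and calls no other message.

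Building $M_t$ takes at most $D\cdot\mathrm{poly}(mW)$ evaluations of later messages. The whole sweep therefore costs $TD^2\,\mathrm{poly}(mW)$. If a failed estimate leads to an undefined operation, the algorithm stops, which is covered by the failure probability. Since

$$
mW=(\kappa N)^{O(\kappa^2)},\qquad J=O(\kappa\log(\kappa\log N)),
$$

the stated bound follows. Executing the policy or sampling $h_T$ from $\hat q$ takes $mT$ message evaluations. The last factor in (6) is a Markov chain and is sampled by a forward–backward pass.

Finally, the action and observation kernels of $\hat q$ are within $e^{\pm2\kappa\delta}$ and $e^{\pm2\delta}$ of those of $q^*$, and $\hat q(s|z)=q^*(s|z)$. By (8),

$$
F[\hat q]-\min F\le4\kappa T\delta\le\varepsilon .
$$

This proves part 2. ∎

## Appendix B. Proofs of the Corollaries

**Corollary 1.** Take $\gamma=0$, so that $\kappa=\beta$ and $\rho=1$. After summing over hidden paths, the expectation in the corollary equals

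$$
\sum_zg(z)\,\pi(z)^{1-1/\beta}=Z^\pi(\text{root}).
$$

The proof of the upper bound in Lemma 1(a) does not use the support condition on $\pi$. Hence the criterion is at least $-\beta\log V_0(b_0)$ for every policy.

Let $\hat\pi$ be the policy of $\hat q$, extended by $p(u_t)$ at histories that are not live. It has $K(\hat\pi)\le2\kappa T\delta$. By Lemma 1(a), its criterion exceeds $-\beta\log V_0(b_0)$ by at most $2\kappa^2T\delta\le\varepsilon$. ∎

**Corollary 2.** We have $H_q(y|x)-I_q(y;\theta|x)=H_q(y|x,\theta)$, a cancellation noted by Nuijten and Lukashchuk (2025). The terms of (7) that involve $y$ therefore sum to

$$
I_q(y;u|x,\theta)-E_q[\log p(y|x,\theta)].
$$

For any $q(x,\theta,u)$, this is minimized by taking each $y_t$ to be a fixed mode of $p(\cdot|x_t,\theta)$. What remains is

$$
\mathrm{KL}\big(q(x,\theta,u),\,p(x,\theta,u)\big)+E_q\sum_tc_t-H_q(x|u),\qquad c_t=-\log\hat p(x_t)-\log\max_yp(y|x_t,\theta).
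$$

With the causal entropy in place of $H_q(x|u)$, this is (4) with $\beta=\gamma=1$ for the model whose observation is $x_t$. The first claim follows.

For the second claim, put $g_\theta(u,x)=p(x,\theta,u)e^{-\sum_tc_t}$ and $g=\sum_\theta g_\theta$. The remaining functional is

$$
E_q\big[\log q(u)+2\log q(x|u)+\log q(\theta|x,u)-\log g_\theta(u,x)\big].
$$

Minimizing the three conditionals in turn, starting with the last, gives

$$
q(\theta|x,u)\propto g_\theta(u,x),\qquad q(u,x)\propto\sum_{x'}\sqrt{g(u,x)\,g(u,x')}.
$$

Sample $(u,x,x',\theta,\theta')$ with probability proportional to $\sqrt{g_\theta(u,x)g_{\theta'}(u,x')}$. This is a chain with $n^2$ hidden states, so sampling takes polynomial time. Accept with probability $a(u,x)\,a(u,x')$, where

$$
a=\frac{\sqrt g}{\sum_\theta\sqrt{g_\theta}}\in[n^{-1/2},1].
$$

The accepted pair $(u,x)$ has the required law, and the expected number of trials is at most $n$. Finally, draw a fresh $\theta$ from $q(\theta|x,u)$ and set $y$ to the modes. ∎

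## Appendix C. Proof of Theorem 2

We use the standard device of hiding a random clause from the agent (compare Papadimitriou and Tsitsiklis, 1987). Take a 3-CNF formula with $v$ variables. A *test* is a list of $k$ clauses, and an assignment passes the test if it satisfies all of them.

Let $\theta$ be uniform over a list of tests, and let $T=v$. The action $u_t\in\{0,1\}$ has a uniform prior and assigns variable $t$. The state $x_t\in\{0,1\}^k$ records which clauses of $\theta$ have been satisfied so far. Set $y_t=1$ for $t<T$, and let $y_T$ indicate whether the test is passed. The ambiguity is then zero.

Take $\hat p(1)=1$ and $\hat p(0)=2^{-B}$. Normalizing these preferences only adds a known constant to $F$. Let $P(u)$ be the fraction of tests that $u$ passes.

**Part 1.** Let the tests be the $r$ individual clauses, and set $B=r(v+5)$. If $C[q]=0$, then

$$
F[q]=\mathrm{KL}(q(u),p(u))+E_{q(u)}\big[(1-P(u))\,B\log2-H_2(P(u))\big],
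$$

where $H_2\le\log2$ is the binary entropy. A satisfying assignment gives $F=v\log2$. If there is none, then $1-P(u)\ge1/r$ for all $u$, and $F\ge(v+4)\log2$. The gap exceeds $2$, so an approximation to within $1$ decides satisfiability.

**Part 2.** The randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017) states that there are constants $a,c_0>0$ with the following property. No randomized algorithm running in time $O(2^{c_0v})$ distinguishes satisfiable 3-CNF formulas with $v$ variables and $O(v)$ clauses from those in which every assignment violates at least a fraction $a$ of the clauses.

Let $\beta\ge2$, $k=\lceil(v/\beta+2)/a\rceil$ and $\mu=e^{-ak}$. Draw $\lceil6v/\mu\rceil$ tests, each consisting of $k$ independent uniform clauses. Set $\hat p(0)=0$. Proposition 1 gives

$$
\min F=-\log\Big(2^{-v}\sum_uP(u)^\beta\Big).
$$

If the formula is satisfiable, then $\min F\le v\log2$.

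In the other case, a fixed assignment passes a random test with probability at most $\mu$. The Chernoff bound gives $\Pr[P(u)>2\mu]\le e^{-2v}$. With probability at least $1-2^ve^{-2v}$, all assignments therefore have $P(u)\le2\mu$.

To ensure that $\min F$ is finite, add one test that every assignment passes. This leaves the satisfiable case unchanged and gives $P(u)\le\frac{13}{6}\mu$ in the other case. There,

$$
\min F\ge\beta\big(ak-\log\tfrac{13}{6}\big)>v+2 .
$$

An approximation to within $1$ thus distinguishes the two cases. The instance has $N=O(v^2)\,2^{O(v/\beta)}$, with constants that depend only on $a$, and it is built in time polynomial in $N$. For small enough $c$ and large enough $\beta$, both the construction and an algorithm with running time $O(N^{c\beta})$ take time $O(2^{c_0v})$. This contradicts the hypothesis. ∎
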